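# Optimal Pruning for Synthesis with Probabilistic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distribution-guided inductive synthesis (DIGITS) looks for a program that meets a probabilistic postcondition by calling a synthesizer on labelings of a random sample. We ask how much of this search can be pruned, and we make two contributions. (*i*) We give an algorithm whose number of calls on regular instances is, up to polylogarithmic factors, the length of a minimum spanning tree through the near-optimal programs, divided by the resolution at which they are viewed. On smooth problems with $h$ holes and $r$ active constraints, this lowers the exponent of $1/\varepsilon$ from $h+1$ to $\max\{1,(h-r)/2\}$. (*ii*) We prove that this bound is optimal for every shape of the near-optimal set, against every algorithm that uses the synthesizer as a black box.

## 1 Introduction

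Many requirements on programs concern probabilities: a classifier should treat two groups alike, or a controller should rarely overheat. DIGITS [1] reduces such problems to synthesis from examples. It draws $m$ inputs, synthesizes a program for each realizable labeling, and keeps the correct program closest to a functional specification. Accuracy $\varepsilon$ is guaranteed at $m=\tilde\Theta(1/\varepsilon)$.

Drews, Albarghouthi and D'Antoni [7] proved that this takes $O(m^{d+1})$ synthesis queries for VC dimension $d$. They also introduced $\tau$-DIGITS, which skips labelings far from the specification. Still, almost every program that either algorithm produces is plainly incorrect or plainly worse than one already found. *How many queries does the best possible pruning need, and which feature of the problem decides this?*

- On the theoretical side, we show that $\tau$-DIGITS only postpones queries. We then define a quantity $\Gamma(\varepsilon)$ from spanning trees of the near-optimal programs (Section 3).
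- On the algorithmic side, we present $\rho$-DIGITS. It always keeps the convergence guarantee. On regular instances it makes $\tilde O(\Gamma(\varepsilon))$ queries, each with only polylogarithmically many examples (Section 4).
- We prove a matching lower bound. Every regular instance has variants with the same near-optimal geometry on which all black-box algorithms need $\Omega(\Gamma(\varepsilon))$ queries (Section 5).
- We compute $\Gamma$ for smooth problems and for a benchmark of [7], where the query count falls from $\tilde\Omega(\varepsilon^{-3})$ to $\tilde O(\varepsilon^{-1})$ (Section 6).

## 2 An Overview of DIGITS

### 2.1 Probabilistic Synthesis Problem

**Program Model.** An *instance* consists of an input distribution $D$, a set $\mathcal P$ of Boolean-valued programs of VC dimension at most $d\ge1$, a specification $\hat P\in\mathcal P$, and a postcondition. We make the usual measurability assumptions, which hold for sketches. Write
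$$\operatorname{dist}(P,Q)=\Pr_{x\sim D}[P(x)\ne Q(x)],\qquad \operatorname{Er}(P)=\operatorname{dist}(P,\hat P).$$
Let $B(P,t)$ be the closed ball of radius $t$ in $\mathcal P$. A set is *$t$-separated* if its members are pairwise at distance at least $t$. For a set $V$ of programs, $\operatorname{Dis}(V)$ is the set of inputs on which two of them disagree.

**Postconditions.** A postcondition is an arithmetic condition on the probabilities of finitely many events in $(x,P(x))$. Let $p(P)$ be the vector of these probabilities and $F$ the set of vectors satisfying the condition. Then
$$\|p(P)-p(Q)\|_\infty\le\operatorname{dist}(P,Q).$$
A program is *correct* if $p(P)\in F$, and *$\alpha$-robust* if all programs at distance less than $\alpha$ from it are correct. We assume that some program is correct, and let $k$ be the infimum of $\operatorname{Er}$ over correct programs.

**Definition 1 (Synthesis Problem).** Given $\varepsilon\in(0,1)$, find a correct $P$ with $\operatorname{Er}(P)\le\operatorname{Er}(P^*)+\varepsilon$ for every $\varepsilon$-robust $P^*$. Nothing is required if there is no such $P^*$.

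This solves the problem of [7] for all robustness parameters $\alpha\ge\varepsilon$ at once.

**Oracles.** The synthesizer $\mathcal O_{\rm syn}$ takes a finite set of examples and returns a consistent program of $\mathcal P$, or $\bot$ if there is none. As in the analysis of [7], exact oracles check postconditions and compute errors. An algorithm is *black-box* if it learns about $\mathcal P$ only through $\mathcal O_{\rm syn}$, and outputs $\hat P$ or a program that $\mathcal O_{\rm syn}$ returned.

### 2.2 Trie-Based Search

DIGITS labels its samples one at a time. Each realizable partial labeling holds a consistent program. That program serves for one of the two extensions, and the other extension costs a query. A run on $n$ points therefore makes at most $n$ queries per realizable full labeling [7, Lemma 1]. The same holds if the search starts from a set of examples and a program consistent with them.

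At depth $m$, $\tau$-DIGITS explores only the partial labelings that differ from $\hat P$ in at most $\tau m$ places. Its adaptive version resets $\tau$ to the best error found so far.

### 2.3 Tools from Learning Theory

We use three standard facts.

- **Sauer–Shelah [15].** At most $\Phi(n)=\sum_{i\le d}\binom ni$ labelings of $n$ points are realizable.
- **Nets [4].** Let $n\ge8/\rho$. The probability that some two programs at distance more than $\rho$ agree on $n$ random samples is at most $2\Phi(2n)^2\,2^{-\rho n/2}$.
- **Packing [10].** For $t\le1$, a $t$-separated set has at most $e(d+1)(2e/t)^d$ members.

## 3 The Cost of the Search

### 3.1 Thresholds Only Postpone Queries

**Proposition 1.** *If $\tau$-DIGITS completes depth $m$ with threshold at least $\tau>0$, it has explored every labeling that DIGITS explores by depth $\lfloor\tau m\rfloor$. If $\mathcal P$ has a $t$-separated subset of size $\Omega(t^{-h})$ for all small $t$, both algorithms make $\Omega(m^{h+1}/\log^h m)$ queries by depth $m$, with probability tending to one.*

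*Proof.* A labeling of length at most $\tau m$ cannot exceed the budget $\tau m$. For the second claim, take $t=C\log m/m$ and a $t$-separated set of size $\Theta(t^{-h})$. For large $C$, a union bound over pairs shows that the first $\lfloor\tau m/2\rfloor$ samples distinguish all its members, with probability tending to one. Each later level up to $\lfloor\tau m\rfloor$ then costs $\Omega(t^{-h})$ queries. ∎

Thus $\tau$-DIGITS converges for every $\tau>0$, even below $k$, but it cannot lower this exponent. When $k>0$ the same is true of the adaptive version, whose threshold never falls below $k$.

### 3.2 Near-Optimal Programs and Their Spanning Trees

Call $P$ *$\rho$-plausible* if some vector within $\ell_\infty$-distance $\rho$ of $p(P)$ lies in $F$, and *$\rho$-safe* if all such vectors do. Plausibility is another arithmetic condition on the same probabilities, so the verifier can check it. The *near-optimal programs at resolution $\rho$* are
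$$\mathcal N(\rho)=\{P\in\mathcal P: P\text{ is $\rho$-plausible and }\operatorname{Er}(P)\le k+\rho\}.$$
These sets are nonempty, grow with $\rho$, and equal $\mathcal P$ for $\rho\ge1$.

**Definition 2 (Regular Instances).** For $\kappa\ge1$, an instance is *$\kappa$-regular* if the following hold for all $\rho>0$ and all $P\in\mathcal N(\rho)$.

- **(R1)** If $\rho\le1/\kappa$, then $P$ is within $\kappa\rho$ of a $\rho$-safe program.
- **(R2)** $D(\operatorname{Dis}(B(P,\rho)))\le\kappa\rho$.

(R1) is a Slater-type condition: slack in the postcondition can be bought at a proportional price. (R2) bounds Hanneke's disagreement coefficient [8], but only near the optimum.

**Definition 3 (Search Complexity).** Let $M(\rho,t)$ be the largest size of a $t$-separated subset of $\mathcal N(\rho)$, and put
$$\Gamma(\varepsilon)=\sup_{\varepsilon\le\rho\le t\le1}\ \frac t\rho\,M(\rho,t).$$

Taking $t=1$ shows that $\Gamma(\varepsilon)\ge1/\varepsilon$. For a geometric reading, let $T(\rho)$ be the supremum of the minimum-spanning-tree length over $\rho$-separated subsets of $\mathcal N(\rho)$.

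**Lemma 1.** $\displaystyle\Gamma(\varepsilon)\le\sup_{\varepsilon\le\rho\le1}\frac{1+T(\rho)}\rho\le\bigl(2\log_2(1/\varepsilon)+3\bigr)\Gamma(\varepsilon).$

*Proof.* A spanning tree of $M$ programs that are $t$-separated has length at least $t(M-1)$. This gives the first inequality.

For the second, let $U_0\subseteq\mathcal N(\rho)$ be $\rho$-separated, and let $U_{i+1}$ be a maximal $2^{i+1}\rho$-separated subset of $U_i$. Join each point of $U_i\setminus U_{i+1}$ to a nearest point of $U_{i+1}$. Level $i$ costs at most $2^{i+1}\rho\,|U_i|\le2\rho\,\Gamma(\varepsilon)$, and only one point is left once $2^i\rho>1$. ∎

**Example 1.** If $K$ optimal programs are pairwise $t\ge\varepsilon$ apart, then $\Gamma(\varepsilon)\ge Kt/\varepsilon$. The cost depends on the distances between the optima as well as their number.

## 4 Property-Directed $\rho$-DIGITS

We change DIGITS in two ways. A node is discarded once its program shows that no program consistent with the node can win. Each new sample is also tested at coarse nodes first, so that one failed query settles it for a whole subtree.

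### 4.1 Algorithm Description

Given $\varepsilon$, a failure probability $\delta$, and $d$, put $I=\lfloor\log_2(1/\varepsilon)\rfloor+1$ and $\rho_j=2^{-j}$. Thus $\rho_I<\varepsilon\le\rho_{I-1}$. Let $\Lambda\ge8$ be the least integer with
$$8I^2\,\Phi(2^{I+1}\Lambda)^2\,2^{-\Lambda/2}\le\delta. \tag{1}$$
Then $\Lambda=O(dI+\log(1/\delta))$.

The algorithm maintains a tree. A node $u$ holds a set of examples $E_u$ and a program $P_u$ consistent with them. Its *cell* $V_u$ is the set of all programs consistent with $E_u$.

> **Initialize.** Create a root with $E=\emptyset$ and program $\hat P$. Set $\mathit{best}\gets\bot$, with $\operatorname{Er}(\bot)=\infty$.
>
> **For** rounds $j=0,\dots,I-1$:
>
> 1. **Sample.** Draw a batch $X_{j+1}$ of $2^{j+1}\Lambda$ inputs and hand it to the root.
> 2. **Filter.** From the top down, each node $u$ keeps those received points $x$ for which $\mathcal O_{\rm syn}(E_u\cup\{x\mapsto1-P_u(x)\})\ne\bot$. It hands the kept points to its children.
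> 3. **Split.** Each node $v$ of depth $j$ runs the trie search from $(E_v,P_v)$ on the points it kept. Each realizable labeling becomes a child $w$, with that labeling added to its examples.
> 4. **Best.** Replace $\mathit{best}$ by any correct new program $P_w$ of smaller error, until there is none.
> 5. **Prune.** Delete each new node $w$ such that $P_w$ is not $\rho_{j+1}$-plausible or $\operatorname{Er}(P_w)>\operatorname{Er}(\mathit{best})+\rho_{j+1}$. Then delete every older node with no descendant at depth $j+1$.
>
> **Return** $\mathit{best}$.

The algorithm is not told $k$, $\kappa$ or $\Gamma$.

### 4.2 Convergence Guarantees

Cells shrink along branches, and so do their disagreement regions. Hence a node $u$ keeps exactly the points of the batch in $\operatorname{Dis}(V_u)$. All other points have a constant label on $V_u$. By induction, each cell of depth $j$ is the set of all programs with one particular labeling of $X_1,\dots,X_j$, and the children created by a split partition their parent's cell.

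Let $G_1$ be the event that, for every $1\le j\le I$, programs agreeing on $X_j$ are within $\rho_j$ of each other. By the net bound and (1), $G_1$ fails with probability at most $\delta/4$. On $G_1$, cells of depth $j$ have diameter at most $\rho_j$.

**Lemma 2.** *Assume $G_1$, and let $1\le j\le I$. Suppose that all programs in $B(P^*,\rho_j)$ are correct. Then, after step 4 of round $j-1$, we have $\operatorname{Er}(\mathit{best})\le\operatorname{Er}(P^*)+\rho_j$.*

*Proof.* Follow the nodes whose cells contain $P^*$. If one of depth $j$ is created, its program is within $\rho_j$ of $P^*$. That program is correct and has the required error.

Otherwise such a node $w$, of some depth $i<j$, failed the test in step 5. Its program is within $\rho_i$ of the correct program $P^*$, so it is $\rho_i$-plausible. The test must therefore have found $\operatorname{Er}(\mathit{best})<\operatorname{Er}(P_w)-\rho_i\le\operatorname{Er}(P^*)$. ∎

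Taking $j=I$ gives the guarantee, with no regularity assumption.

**Theorem 1 (Convergence).** *On every instance, $\rho$-DIGITS solves the synthesis problem with probability at least $1-\delta$.*

### 4.3 Bound on the Number of Synthesis Queries

**Theorem 2.** *On a $\kappa$-regular instance, put $n=\lceil24\kappa(\kappa+5)\Lambda\rceil$. With probability at least $1-\delta$, $\rho$-DIGITS solves the synthesis problem with at most*
$$2I^2\,n\,\Phi(n)\,\Gamma(\varepsilon)$$
*synthesis queries, each containing at most $In$ examples. For fixed $d$ and $\kappa$, this is $O\bigl(\Gamma(\varepsilon)\log^{d+3}(2/\varepsilon\delta)\bigr)$ queries.*

*Proof.* Write $\Gamma=\Gamma(\varepsilon)$ and $c=\kappa+3$.

*Survivors are near-optimal.* We claim that, on $G_1$, every node $v$ of depth $j$ present in round $j$ has $P_v\in\mathcal N(c\rho_j)$. This is trivial if $c\rho_j\ge1$. Otherwise $j\ge1$ and $\rho_j\le1/\kappa$. Applying (R1) to any member of $\mathcal N(\rho_j)$ gives a $\rho_j$-safe program of error at most $k+(\kappa+1)\rho_j$. By Lemma 2, $\operatorname{Er}(\mathit{best})\le k+(\kappa+2)\rho_j$ when depth $j$ is pruned. The claim now follows from the test in step 5.

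*Centers.* For $0\le i\le j<I$, fix in advance a maximal $c\rho_i$-separated subset $Z_{ij}$ of $\mathcal N(c\rho_j)$. Then
$$|Z_{ij}|\le\Gamma\,2^{i-j}. \tag{2}$$
If $c\rho_i\le1$, this holds by the definition of $\Gamma$. Otherwise $|Z_{ij}|=1$, and $2^{j-i}\le1/\varepsilon\le\Gamma$.

For $Q\in Z_{ij}$, put $B_Q=B(Q,(c+2)\rho_i)$ and $W_Q=\operatorname{Dis}(B_Q)$. By (R2), $D(W_Q)\le\kappa(c+2)\rho_i$. Let $G_2$ be the event that, for all such $(i,j,Q)$ and both $l\in\{i,j\}$,
$$\text{at most }n2^{l-i}\text{ samples of }X_1,\dots,X_{l+1}\text{ lie in }W_Q. \tag{3}$$
The count in (3) is binomial with mean at most $n2^{l-i}/6$. By Chernoff's bound, (3) fails with probability at most $2^{-n}$. Any batch $X_I$ satisfying $G_1$ distinguishes the members of $Z_{ij}$, so $|Z_{ij}|\le\Phi(2^I\Lambda)$. By (1), $G_2$ fails with probability at most $\delta/4$. Assume $G_1$ and $G_2$ from now on.

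*Counting nodes.* Consider round $j$ and a node $u$ of depth $i\le j$. It has a descendant $v$ of depth $j$, possibly itself. Assign $u$ to a center $Q\in Z_{ij}$ within $c\rho_i$ of $P_v$. The cell of $u$, and that of its parent if it has one, contain $P_v$ and have diameter at most $2\rho_i$. Both therefore lie in $B_Q$.

Programs in $B_Q$ agree outside $W_Q$. By (3) and Sauer–Shelah, they realize at most $\Phi(n)$ labelings of $X_1,\dots,X_{i+1}$. So at most $\Phi(n)$ nodes of depth $i$ are assigned to $Q$. When $i=j$, these nodes have at most $\Phi(n)$ children in total.

*Counting queries.* A non-root node assigned to $Q$ receives only points of $W_Q$, hence at most $n2^{j-i}$ points. The root receives $2^{j+1}\Lambda\le n2^j$ points. By (2), filtering at depth $i$ in round $j$ costs at most
$$\Gamma2^{i-j}\cdot\Phi(n)\cdot n2^{j-i}=n\Phi(n)\Gamma .$$
Each node of depth $j$ keeps at most $n$ points, so splitting costs at most $n$ queries per child. This is again at most $n\Phi(n)\Gamma$.

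Round $j$ thus costs at most $(j+2)n\Phi(n)\Gamma$, and $\sum_{j<I}(j+2)\le2I^2$. Each split adds at most $n$ examples, which bounds the size of the queries. ∎

## 5 Optimality of $\rho$-DIGITS

An algorithm tailored to one instance may know a solution in advance, so a lower bound has to involve a family of instances. Ours keep the near-optimal geometry of a given instance and hide one better program inside it.

**Lemma 3 (Hidden Program).** *Let $\mathcal B$ be a set of programs containing the specification, and let $Q_1,\dots,Q_K\notin\mathcal B$ be candidates. Suppose that every set of examples consistent with two candidates is consistent with a member of $\mathcal B$. Then there are synthesizers for the classes $\mathcal B\cup\{Q_i\}$ with the following property. If a black-box algorithm outputs $Q_i$ within $q$ queries with probability at least $2/3$ for every $i$, then $q\ge2K/3$.*

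*Proof.* Each synthesizer answers from $\mathcal B$, by one fixed rule, whenever it can. Fix the algorithm's randomness and run it on $\mathcal B$ for $q$ queries. Each query answered by $\bot$ is consistent with at most one candidate. For all the other candidates the run is unchanged, and the candidate is never returned. So the success probability, averaged over $i$, is at most $q/K$. ∎

We also need a standard consequence of (R2); compare [9].

**Lemma 4 (Doubling).** *In a $\kappa$-regular instance, let $\lambda\ge1$ and $P\in\mathcal N(\lambda t)$. A $t$-separated subset of $B(P,\lambda t)$ has at most $e(d+1)(2e\kappa\lambda)^d$ members.*

*Proof.* Condition $D$ on the disagreement region of the ball, which has mass at most $\kappa\lambda t$. The subset becomes $1/(\kappa\lambda)$-separated, and the packing bound applies. ∎

**Theorem 3.** *Fix a $\kappa$-regular instance with $k>0$. There is a constant $C=C(d,\kappa,k)$ such that, for every $\varepsilon\le1/C$, there is a finite family of instances, called variants, with the following properties.*

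1. *The variants share their distribution, specification and postcondition. Each contains a copy of $\mathcal P$ with all distances halved and the same programs correct.*
2. *Each variant has VC dimension $O(d)$ and is $C$-regular. Its packing numbers satisfy $M'(s,u)\le C\,M(4s,4u)$ for all $0<s\le u$, and $\Gamma'(\varepsilon)\le C\,\Gamma(\varepsilon)$.*
3. *For suitable synthesizers, any randomized black-box algorithm that solves every variant with probability at least $2/3$ within $q$ queries has $q\ge\Gamma(\varepsilon)/C$.*

*Proof.* Implicit constants depend only on $d,\kappa,k$. Choose $\varepsilon\le\rho\le t\le1$ with $(t/\rho)M(\rho,t)\ge\Gamma(\varepsilon)/2$, and put $\beta=(2\kappa+4)\rho$. The packing bound gives $1/(2\varepsilon)\le O(\rho^{-d-1})$, so $\beta\le1/2$ once $\varepsilon$ is small.

*A separated set of safe programs.* Take a largest $t$-separated subset of $\mathcal N(\rho)$. Since $6\beta+t=O(t)$, Lemma 4 lets us greedily select a constant fraction of it that is $(6\beta+t)$-separated. By (R1), we can replace each selected program by a $2\rho$-safe program within $2\kappa\rho$ of it. The resulting set $U$ has size $\Omega(M(\rho,t))$, and for distinct $P,P'\in U$,
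$$k\le\operatorname{Er}(P)\le k+\beta-3\rho,\qquad \operatorname{dist}(P,P')\ge\max\{t,4\beta\}. \tag{4}$$
In particular, $U\subseteq\mathcal N(\beta)$.

*New inputs.* Add to the input space a disjoint copy of $[0,1]$ with Lebesgue measure. We work with this measure of total mass 2. Normalizing it at the end halves all distances, errors and probabilities, and we halve $F$ to match.

For a function $f$ on the old inputs and a set $A\subseteq[0,1]$, let $(f,A)$ equal $f$ on the old inputs, $0$ on $A$, and $1$ on the rest of $[0,1]$. The new specification is $(\hat P,[0,1])$. The postcondition's events are restricted to the old inputs. Thus
$$p(f,A)=p(f),\qquad\operatorname{Er}(f,A)=1+\operatorname{Er}(f)-|A|.$$
Choose $J=\max\{1,\lfloor t/\beta\rfloor\}$ disjoint intervals $A_1,\dots,A_J\subseteq[0,1]$ of length $\beta$.

*The variants.* Let $P\vee P'$ be the function that differs from $\hat P$ exactly where $P$ or $P'$ does. It agrees with $P$ and $P'$ wherever they agree with each other, and
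$$\operatorname{Er}(P\vee P')=\tfrac12\bigl(\operatorname{Er}(P)+\operatorname{Er}(P')+\operatorname{dist}(P,P')\bigr).$$
The base class $\mathcal B$ consists of:

- the new specification;
- the *copies* $(P,\emptyset)$, for $P\in\mathcal P$;
- the *decoys* $(P\vee P',A_i)$, for distinct $P,P'\in U$ and $i\le J$.

The *candidates* are the programs $(P,A_i)$ with $P\in U$ and $i\le J$. A variant is $\mathcal B$ together with one candidate. This gives property 1.

By (4), candidates have error at most $1+k-3\rho$, while
$$\operatorname{Er}(P\vee P',A_i)\ge1+k+\tfrac14\operatorname{dist}(P,P'). \tag{5}$$
The new specification is incorrect because $k>0$. Hence every correct member of $\mathcal B$ has error at least $1+k$. After normalization, the candidate is $\varepsilon$-robust and beats all of these by more than $\varepsilon$. It is therefore the only solution.

*The lower bound.* Suppose that a set of examples is consistent with two candidates $(P,A_i)$ and $(P',A_{i'})$. If $i\ne i'$, it labels no new input $0$, so it is consistent with the copy $(P,\emptyset)$. If $i=i'$, it is consistent with the decoy $(P\vee P',A_i)$. Lemma 3 applies with
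$$K=J\,|U|=\Omega\bigl((t/\rho)\,M(\rho,t)\bigr)=\Omega(\Gamma(\varepsilon)),$$
which proves property 3. Property 2 is checked in Appendix A.1. ∎

**Example 2 ((R2) is needed).** Let $\varepsilon$ be small, and take a prime $\ell$ with $1/(10\varepsilon)\le\ell<1/(4\varepsilon)$. Put mass $1/2$ uniformly on $\mathbb F_\ell^2$ and mass $1/2$ on a point $\star$. Let $\hat P\equiv0$, and require $\Pr[x=\star\wedge P(x)=1]>1/4$.

The base class contains $\hat P$ and all programs that reject at most $d-1$ points of $\mathbb F_\ell^2$ and accept everything else. A candidate rejects exactly the graph of a polynomial of degree less than $d$. It beats every correct base program by at least $1/(4\ell)>\varepsilon$. Two graphs share at most $d-1$ points, so Lemma 3 forces $\Omega(\varepsilon^{-d})$ queries.

Only two programs in each class reject $d$ or more points, so the VC dimension is at most $d$. (R1) holds with $\kappa=5$. The correct base programs are less than $\varepsilon$ apart, so $\Gamma(\varepsilon)\le3/\varepsilon$. Thus Theorem 2 fails without (R2).

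## 6 Evaluation

Our evaluation is analytic, and we have not implemented $\rho$-DIGITS. The logarithmic factor in Theorem 2 grows with $d$, so the gains below are asymptotic. DIGITS and $\tau$-DIGITS are charged up to the depth $\tilde\Theta(1/\varepsilon)$ that their convergence theorem prescribes.

We will use one observation. Since $M(\rho,t)\le M(t,t)$ for $\rho\le t$,
$$M(t,t)=O(t^{-a})\quad\Longrightarrow\quad\Gamma(\varepsilon)=O(\varepsilon^{-\max\{1,a\}}). \tag{6}$$

### 6.1 Synthetic Benchmark

The one-dimensional benchmark of [7] uses intervals in $[-1,1]$, uniform inputs, and $\hat P=[0,2b]$ with $b\le0.2$. Let $p_-$ and $p_+$ be the mass accepted on each side of $0$. The postcondition is $p_-\ge p_+$ and $p_-+p_+\ge b$. We have $\operatorname{Er}\ge p_-+|b-p_+|$, and $k=b$.

For small $\rho$, members of $\mathcal N(\rho)$ therefore satisfy $|p_--p_+|\le2\rho$ and $b/2-2\rho\le p_\pm\le b+3\rho$. Each is the interval $[-2p_-,2p_+]$, so $M(\rho,\rho)=O(1/\rho)$. Extending it to the left by $O(\rho)$ makes it $\rho$-safe, which gives (R1). Intervals within $\rho$ of it have endpoints within $O(\rho)$ of its own, which gives (R2).

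**Findings.** $\rho$-DIGITS makes $\tilde O(\varepsilon^{-1})$ queries. By Proposition 1, DIGITS and $\tau$-DIGITS make $\tilde\Omega(\varepsilon^{-3})$.

### 6.2 Smooth Problems

**Corollary 1.** *Let the programs be $P_u$, where $u$ ranges over a compact subset of a smooth $h$-dimensional submanifold of Euclidean space. Assume the following.*

- (a) *For some $L$ and all $u,u',t$, we have $\operatorname{dist}(P_u,P_{u'})\ge|u-u'|/L$ and $D(\operatorname{Dis}\{P_{v}:|v-u|\le t\})\le Lt$.*
- (b) *The postcondition is a finite system of non-strict linear inequalities in $p(P_u)$, written $g(u)\le0$.*
- (c) *The error has a unique minimizer $u^*$ subject to $g\le0$. It is an interior point, and $\operatorname{Er}$ and $g$ are $C^2$ near it. The $r$ active constraints have independent gradients and positive multipliers, and the second-order sufficient condition holds.*

*Then the instance is regular and $\Gamma(\varepsilon)=\Theta(\varepsilon^{-\max\{1,(h-r)/2\}})$. DIGITS and $\tau$-DIGITS make $\tilde\Omega(\varepsilon^{-(h+1)})$ queries.*

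The proof is in Appendix A.2.

**Example 3.** Take classifiers $w\cdot x\ge0$ with $w$ a unit vector in $\mathbb R^{h+1}$, $h\ge2$, and standard Gaussian inputs. Distance is angle divided by $\pi$, and (a) holds. A cap on $\Pr[P(x)=1\wedge x_1>0]$ says that $\angle(w,e_1)\ge\gamma$ for some $\gamma<\pi$. Let the specification lie at angle $\gamma_0\in(0,\gamma)$ from $e_1$.

The unique optimum lies on the meridian through the specification. On the constraint surface, at azimuth $\phi$ from that meridian,
$$\cos(\pi\operatorname{Er})=\cos\gamma\cos\gamma_0+\sin\gamma\sin\gamma_0\cos\phi .$$
So (c) holds with $r=1$. In ten dimensions, the query count falls from $\tilde\Omega(\varepsilon^{-10})$ to $\tilde O(\varepsilon^{-4})$.

## 7 Related Work

**Synthesis & Consistency Oracles.** DIGITS was introduced in [1]. The closest work is [7], whose trie search we use in step 3. It leaves the savings of thresholding unquantified. Attias, Hanneke and Ramaswami [2] obtain the same $O(m^{d+1})$ enumeration bound with a yes/no oracle. Hopkins et al. [11] build covers of a class by running a learner on all labelings of a sample. These bounds do not exploit a postcondition.

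**Lipschitz Optimization.** Step 5 is a branch-and-bound rule. Its analysis through packings of near-optimal sets follows Kleinberg, Slivkins and Upfal [12] and Munos [14]. Bachoc, Cesari and Gerchinovitz [3] prove instance-dependent upper and lower bounds of this kind. In those works the search space is known, and the cost is a sum of packing numbers. Here the space must be discovered through the synthesizer, which produces the weight $t/\rho$ in $\Gamma$. Covering numbers weighted by their scale also appear in the work of Koren, Livni and Mansour [13] on bandits that pay explicitly for movement. Lemma 1 is the usual net-tree argument.

**Active Learning & Incremental Geometry.** Testing membership in a disagreement region by consistency queries goes back to Cohn, Atlas and Ladner [6]. Passing to each cell only the points that can still cut it is the conflict-list idea of Clarkson and Shor [5]. Step 2 combines the two, and it runs only on ancestors of surviving nodes.

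## A Deferred Proofs

### A.1 Property 2 of Theorem 3

Fix a variant and keep the measure of mass 2. Write $k'$, $\mathcal N'$ and $M'$ for its optimum, near-optimal sets and packing numbers.

*VC dimension.* On $m$ points the variant realizes at most $(m+1)\Phi(m)^2+\Phi(m)+2$ labelings. So its VC dimension is $O(d)$.

*The four kinds of program.* Let $s>0$.

- **Copies.** Since $k'\le1+k$, a copy in $\mathcal N'(s)$ comes from $\mathcal N(s)$.
- **Decoys.** Suppose that $(P\vee P',A_i)$ has error at most $1+k+2s$. By (4) and (5), $\operatorname{dist}(P,P')\le8s$, $\beta\le2s$, and $J\beta\le\max\{t,\beta\}\le8s$. So the decoy is within $10s$ of the copy of $P$, and $P\in\mathcal N(2s)$.
- **The candidate.** It is $2\rho$-safe and at distance at least $3\rho$ from every other program. If $s\le2\rho$, it is thus $s$-safe and *isolated*: it shares no ball of radius $s$ centered at itself or at another program. If $s>2\rho$, then $\beta=O(s)$, and the candidate is within $\beta$ of the copy of a member of $\mathcal N(\beta)$.
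- **The specification.** If $\hat P$ is $s$-plausible and $s\le1/\kappa$, then (R1) gives $k\le\kappa s$. So for $s<\min\{k/\kappa,1/4\}$ the new specification is not in $\mathcal N'(s)$. It is also at distance at least $1/2$ from all other programs.

*Regularity.* By enlarging $C$, it suffices to consider $s$ below a small constant. Let $Q\in\mathcal N'(s)$. An isolated candidate satisfies (R1) and (R2) trivially. In every other case, $Q$ is within $O(s)$ of the copy of some $P_0\in\mathcal N(O(s))$. Copies of safe programs are safe, so (R1) follows from (R1) for the original instance.

For (R2), every member of $B(Q,s)$ has error at most $1+k+2s$. By the list above, it is built from one or two old programs within $O(s)$ of $P_0$. On the old inputs, the disagreement region of $B(Q,s)$ therefore lies in $\operatorname{Dis}(B(P_0,O(s)))$, which has mass $O(s)$. On the new inputs, it is contained in the candidate's interval, if the candidate is in the ball, together with all $J$ intervals, if a decoy is. These contribute $\beta=O(s)$ and $J\beta\le8s$ respectively.

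*Packing numbers.* Let $s\le u$, and take a $u$-separated subset of $\mathcal N'(s)$. Apart from the specification and the candidate, each member is within $10s$ of the copy of a program in $\mathcal N(2s)$. These members are therefore covered by $M(2s,2u)$ balls of radius $12u$.

Recenter each occupied ball at one of the members it contains, and apply Lemma 4 to the variant with $\lambda=24$. This gives $M'(s,u)\le2+O(M(2s,2u))$. After normalization, $M'(s,u)\le C\,M(4s,4u)$.

Finally, let $\varepsilon\le s\le u\le1$. If $4u\le1$, then $(u/s)M(4s,4u)\le\Gamma(\varepsilon)$ by definition. Otherwise $M(4s,4u)=1$ and $u/s\le1/\varepsilon\le\Gamma(\varepsilon)$. Hence $\Gamma'(\varepsilon)\le C\,\Gamma(\varepsilon)$. ∎

### A.2 Proof of Corollary 1

By (a), $\operatorname{dist}(P_u,P_{u'})=\Theta(|u-u'|)$, and (R2) holds with constant $L^2$. By (b), there is a constant $C_0$ such that $\rho$-plausibility implies $g\le C_0\rho$, and $g\le-C_0\rho$ implies $\rho$-safety. By compactness, the sets $\mathcal N(\rho)$ shrink to $u^*$ as $\rho\to0$.

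Choose local coordinates $(y,z)\in\mathbb R^r\times\mathbb R^{h-r}$ centered at $u^*$, where $y$ lists the active constraint functions. By (c),
$$\operatorname{Er}=k-\mu\cdot y+H(z)+o(|y|+|z|^2),$$
where every $\mu_i>0$ and $H$ is a positive definite quadratic form.

On $\mathcal N(\rho)$ we have $y_i\le C_0\rho$, so $-\mu\cdot y\ge(\min_i\mu_i)\|y\|_1-O(\rho)$. Since also $\operatorname{Er}\le k+\rho$, it follows that $|y|=O(\rho)$ and $|z|=O(\sqrt\rho)$. Conversely, $\mathcal N(\rho)$ contains all points $(0,z)$ with $|z|$ at most a small multiple of $\sqrt\rho$. Hence $M(\rho,\rho)=\Theta(\rho^{-(h-r)/2})$.

The value of $\Gamma$ now follows from (6) and from $\Gamma(\varepsilon)\ge\max\{1/\varepsilon,M(\varepsilon,\varepsilon)\}$. For small $\rho$, setting every $y_i$ to $-C_0\rho$ moves a member of $\mathcal N(\rho)$ by $O(\rho)$ and makes it $\rho$-safe. This gives (R1).

A neighborhood of $u^*$ contains a $t$-separated set of size $\Omega(t^{-h})$. Proposition 1 therefore gives the bound for DIGITS and $\tau$-DIGITS. ∎
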